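\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon_n}

\begin{document}

\title{Asymptotics for power posterior mean estimation\\ in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a regular model of fixed dimension, the mean of a power posterior behaves like the maximum likelihood estimator, whatever the power. We determine its behavior when the dimension is arbitrary, possibly infinite. For i.i.d.\ data, a possibly misspecified model and a log-concave prior, we show that the posterior mean and a posterior draw have, to first order in norm, the same joint law as in a Gaussian shift experiment. Apart from consistency, we need only a quadratic mean expansion and a Lindeberg condition. We deduce that, under a diffuse prior, the posterior mean is efficient in norm whenever the dimension satisfies $p=o(n)$. In well-specified models, differentiability in quadratic mean and an expansion of the Kullback--Leibler divergence are sufficient local conditions if and only if the power is at most one. We also obtain first-order formulas for the risk and the credible radius, which apply to density estimation at every positive H\"older smoothness.
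\end{abstract}

\begin{IEEEkeywords}
power posterior, posterior mean, high dimension, misspecification, universality, log-concave prior
\end{IEEEkeywords}

\section{Introduction}
This paper concerns the mean of the $\alpha$-posterior, or power posterior, in which the likelihood is raised to a power $\alpha>0$ before it is combined with the prior. Powers below one simplify the theory of consistency \cite{WH01,BPY19} and have been proposed as protection against misspecification \cite{GvO17}. In regular models of fixed dimension, the $\alpha$-posterior obeys a Bernstein--von Mises theorem \cite{KV12,MORV22}. Ray, Avella Medina and Rush \cite{RAR23} strengthened this to convergence of moments. They deduced that the $\alpha$-posterior mean is asymptotically equivalent to the maximum likelihood estimator (MLE), so that tempering has no first-order effect on it. They later treated data-dependent powers, again in fixed dimension \cite{RAR26}.

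These results leave open what the estimator does in large models, where the balance between prior and likelihood continues to matter. Up to model-dependent factors, Bernstein--von Mises theorems in total variation are available for $p^3=o(n)$ in general smooth models \cite{S13} and for $p^2=o(n)$ in generalized linear models \cite{K23}. There are also Gaussian approximations for Gaussian priors with smooth likelihoods \cite{SP19,SC14}, Wasserstein approximations of variational posteriors under curvature and smoothness conditions \cite{SWGN25}, and rates for the posterior mean in log-concave models \cite{GPP20}.

We give a first-order description of the $\alpha$-posterior mean that holds in every dimension and requires neither concavity nor pointwise smoothness of the log-likelihood. Theorem \ref{thm:main} couples the estimator with its counterpart in a Gaussian shift experiment, with an error negligible relative to the contraction rate. For diffuse priors, Theorem \ref{thm:linear} shows that the insensitivity to $\alpha$ found in \cite{RAR23} persists throughout the range $p=o(n)$. Theorem \ref{thm:sharp} gives a version for $p=o(n)$ of Le Cam's theorem on the efficiency of Bayes estimators \cite[Chapter 10]{vdV98}, and shows that it holds exactly for $\alpha\le1$. For informative priors, tempering does change the estimator at first order, and Corollary \ref{cor:cover} quantifies the change.

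Our proof replaces the observations by Gaussian processes one at a time. This use of Lindeberg's method, and the approximate integration by parts in Step 2 below, come from work on the universality of free energies \cite{CH06,KM11}. The closest results we know are those of Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ23}, on free energies and overlaps in mismatched rank-one matrix estimation, and the Gaussian comparison theorems of Zou and Reeves \cite{ZR26}, which include universality of the mean squared error and posterior variance for product exponential families. Here we transfer the law of the vector-valued estimator itself, under Lindeberg-type conditions. To do so we combine the replacement argument with a transport inequality, and we compare the posterior with a clipped version of itself.

\section{Main Results}
\subsection{Notation and preliminaries}
Let $\HH$ be a separable real Hilbert space with norm $\|\cdot\|$. We write $\nu[\varphi]=\int\varphi\,d\nu$. For a probability measure $\nu$, we let $m(\nu)$ be its mean and $\nu_Y$ the probability measure proportional to $e^{Y}\nu$. The law of $X$ is $\law(X)$, the $2$-Wasserstein distance is $W$, and the Kullback--Leibler divergence is $\KL$. Products of $\HH$ carry the Hilbert norm. Log-concave measures are understood in the sense of \cite{B74}. They include Gaussian measures and convergent random series with independent Laplace or uniform coefficients. Every object may depend on $n$, except the power $\alpha>0$ and the constant $K$ below. Constants $c,C$ do not depend on $n$.

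\textbf{Statistical Model:} The data $X_1,\dots,X_n$ are i.i.d.\ with law $P$. The model is a jointly measurable family of densities $f_\theta$, $\theta\in\Theta\subseteq\HH$, and need not contain $P$. Fix a pseudo-true parameter $\theta^*$ with $f_{\theta^*}>0$ $P$-almost surely. Put $u=\theta-\theta^*$ and $\ell_u=\log(f_{\theta^*+u}/f_{\theta^*})$. Priors and posteriors are regarded as distributions of $u$. The score is a linear map $u\mapsto g_u\in L^2(P)$ with
\[
Pg_u=0,\qquad Pg_u^2=\langle u,Mu\rangle=:\|u\|_M^2,\qquad K^{-1}I\preceq M\preceq KI .
\]

\textbf{Power posterior:} For a prior $\pi$, the $\alpha$-posterior and its mean are
\[
\Pi(du)\propto\exp\Big(\alpha\sum_{i=1}^n\ell_u(X_i)\Big)\pi(du),\qquad \hat\theta^B=\theta^*+m(\Pi).
\]

\textbf{Gaussian experiment:} Let $\pi_0$ be a log-concave probability measure on $\HH$, or Lebesgue measure if $\HH=\mathbb R^p$. Let $G(u)=\sum_j\xi_j\langle M^{1/2}u,e_j\rangle$, where $(e_j)$ is an orthonormal basis and the $\xi_j$ are independent standard normal. Define
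\[
\Gamma(du)\propto\exp\Big(\alpha\sqrt n\,G(u)-\frac{\alpha n}{2}\|u\|^2\Big)\pi_0(du),\qquad \eps^2=\frac1n+\E\,\Gamma[\|u\|^2].
\]
Thus $\Gamma$ is the $\alpha$-posterior for the observation $\theta^*+n^{-1/2}M^{1/2}\xi$ under the working model $N(\theta,I/n)$, and $\eps$ is its contraction rate.

\subsection{Assumptions}
We assume that there are convex Borel sets $U=U_n\subseteq\Theta-\theta^*$ with $\sup_{u\in U}\|u\|\to0$ for which the following hold, with all remainders uniform over $u\in U$.
\begin{itemize}
\item[\textbf{(A0)}] On $U$, the prior $\pi$ is proportional to $e^{b}\pi_0$, where $b(u)=o(n)(\|u\|^2+\eps^2)$.
\item[\textbf{(A1)}] $P\ell_u=-\frac12\|u\|^2+o(\|u\|^2)$ and $P[(\ell_u-g_u)^2\wedge1]=o(\|u\|^2)$.
\item[\textbf{(A2)}] For every $\delta>0$,
\[
P\big[g_u^2;\,|g_u|>\delta\big]+P\big[|\ell_u|+e^{\alpha\ell_u};\,|\ell_u|>\delta\big]=o(\|u\|^2).
\]
\item[\textbf{(A3)}] Both posteriors are proper, $\eps<\infty$, $\Gamma(U)\to1$ in probability, and $\int_{U^c}(1+\|u\|^2)\,d\Pi=o_P(\eps^2)$.
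\end{itemize}
A log-concave prior satisfies \textbf{(A0)} with $\pi_0=\pi$. Assumption \textbf{(A1)} fixes the norm as the one given by the curvature of the expected log-likelihood. In $\mathbb R^p$, with curvature matrix $V$ and score covariance $M_0$, this means $\|u\|^2=u^TVu$ and $M=V^{-1}M_0$. Assumption \textbf{(A2)} is a Lindeberg condition. It holds for every $\alpha$ if $\ell_u/\|u\|$ and $g_u/\|u\|$ have bounded sub-exponential norms. In contrast with the uniform local asymptotic normality assumed in \cite{RAR23}, these two conditions involve one observation and one parameter value at a time.

Assumption \textbf{(A3)} is a consistency condition, and $U$ may shrink arbitrarily slowly. We verify it in Theorem \ref{thm:sharp} and Corollary \ref{cor:density}. Nothing is assumed about the MLE.

\subsection{Gaussian approximation of the power posterior mean}
\begin{Theorem}\label{thm:main}
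Assume \textbf{(A0)}--\textbf{(A3)}. Let $u$ be a draw from $\Pi$ and $v$ a draw from $\Gamma$. The pairs $(m(\Pi),u)$ and $(m(\Gamma),v)$ can be coupled so that
\[
\|\hat\theta^B-\theta^*-m(\Gamma)\|+\|u-v\|=o_P(\eps).
\]
If the integral in \textbf{(A3)} has expectation $o(\eps^2)$, then $W\big(\law(m(\Pi),u),\law(m(\Gamma),v)\big)=o(\eps)$. In that case
\begin{equation}\label{eq:risk}
\E\|\hat\theta^B-\theta^*\|^2=\E\|m(\Gamma)\|^2+o(\eps^2),\qquad \E\,\Pi[\|u\|^2]=\E\,\Gamma[\|u\|^2]+o(\eps^2).
\end{equation}
\end{Theorem}

Outside the parametric regime, the estimation error and the credible radius are deterministic to first order. For conjugate Gaussian models, see \cite{F99}.

\begin{Corollary}\label{cor:cover}
Assume \textbf{(A0)}--\textbf{(A3)} and $n\eps^2\to\infty$. Put $R_n^2=\E\|m(\Gamma)\|^2$ and $D_n^2=\E\,\Gamma[\|u-m(\Gamma)\|^2]$. Then $\|\hat\theta^B-\theta^*\|=R_n+o_P(\eps)$, and the credible ball centered at $\hat\theta^B$, at any fixed level in $(0,1)$, has radius $D_n+o_P(\eps)$. Its coverage tends to one if $\limsup R_n/D_n<1$ and to zero if $\liminf R_n/D_n>1$.
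\end{Corollary}

\begin{Remark}\label{rem:temper}
Suppose that $p\to\infty$, that $\tr M/p\to\sigma^2$, and that the prior on $\theta$ is $N(0,I/n)$ with $\|\theta^*\|^2=p/n$, so that the prior has the right scale. Then
\[
R_n^2\sim\frac pn\,\frac{1+\alpha^2\sigma^2}{(1+\alpha)^2},\qquad D_n^2=\frac pn\,\frac1{1+\alpha}.
\]
In every such model satisfying the assumptions, the error is smallest at $\alpha=\sigma^{-2}$. Coverage tends to one below this power and to zero above it. Relative to $\alpha=1$, this power divides the squared error by $(1+\sigma^2)^2/(4\sigma^2)$, a factor that grows without bound with the overdispersion $\sigma^2$.
\end{Remark}

\begin{Corollary}\label{cor:density}
Let $\mathcal D$ be a convex set of densities on $[0,1]^d$ that is compact in $L^\infty$ and bounded below by a positive constant. Let the prior be log-concave with support $\mathcal D$, and let the data have density $f^*\in\mathcal D$. Put $u=f-f^*$ and $\|u\|^2=\int u^2/f^*$. Then, for every $\alpha>0$, all conclusions of Theorem \ref{thm:main} hold uniformly in $f^*$. Here $\Gamma$ is the $\alpha$-posterior under the same prior in the white noise model $dY=f\,dx+\sqrt{f^*/n}\,dB$, with known noise variance and true drift $f^*$.
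\end{Corollary}

The corollary covers wavelet priors with uniform coefficients on H\"older balls of any positive smoothness. For $d=1$, asymptotic equivalence of the two experiments in Le Cam's sense holds only for smoothness above $1/2$ \cite{N96,BZ98}.

\subsection{Efficiency of the Bayes estimator}
We now take $\HH=\mathbb R^p$ and write $g_u=\langle g,u\rangle$. If $\pi_0$ is Lebesgue measure, then $\Gamma=N(n^{-1/2}M^{1/2}\xi,\,I/(\alpha n))$ and $\eps^2\asymp p/n$. Assumption \textbf{(A0)} holds if the log prior density is Lipschitz near $\theta^*$ with constant $o(\sqrt{np})$. In fixed dimension it holds for any fixed density that is continuous and positive at $\theta^*$. If $p=o(n)$, then $\Gamma(U)\to1$ for balls that shrink slowly enough.

\begin{Theorem}\label{thm:linear}
Assume \textbf{(A0)}--\textbf{(A3)} with $\pi_0$ equal to Lebesgue measure on $\mathbb R^p$. Then
\begin{equation}\label{eq:linear}
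\Big\|\hat\theta^B-\theta^*-\frac1n\sum_{i=1}^ng(X_i)\Big\|^2=o_P(p/n).
\end{equation}
\end{Theorem}

The linear term does not involve $\alpha$. For a fixed model, \eqref{eq:linear} gives the normal limit with sandwich covariance obtained in \cite{RAR23}. If $p\to\infty$, Corollary \ref{cor:cover} gives $\|\hat\theta^B-\theta^*\|^2=(1+o_P(1))\tr M/n$, which is the Cram\'er--Rao value $p/n$ when $M=I$.

For well-specified models we can replace the assumptions by classical ones. Suppose that $P$ has density $f_{\theta^*}$, that $M=I$, and that $\Theta$ contains a ball of fixed radius around $\theta^*$. Let $h^2(u)=\int(\sqrt{f_{\theta^*+u}}-\sqrt{f_{\theta^*}})^2$.
\begin{itemize}
\item[\textbf{(B0)}] The prior is a probability measure that satisfies \textbf{(A0)}, with Lebesgue $\pi_0$, on every sequence of balls shrinking to $0$. Also $\log\pi[1+\|u\|^2]=o(n)$, and $\log\pi(\|u\|\le r)=o(n)$ for each $r>0$.
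\item[\textbf{(B1)}] For every $r_n\to0$, uniformly over $\|u\|\le r_n$,
\[
\int\Big(\sqrt{f_{\theta^*+u}}-\sqrt{f_{\theta^*}}\,(1+\tfrac12g_u)\Big)^2=o(\|u\|^2),\qquad \KL(f_{\theta^*}|f_{\theta^*+u})=\tfrac12\|u\|^2+o(\|u\|^2).
\]
\item[\textbf{(B2)}] For each $r>0$, $\liminf_n\inf_{\|u\|>r}h(u)>0$.
\end{itemize}

\begin{Theorem}\label{thm:sharp}
Let $p=o(n)$.
\begin{itemize}
\item[(i)] If $\alpha<1$, then \textbf{(B0)}--\textbf{(B2)} imply \textbf{(A0)}--\textbf{(A3)}, and hence \eqref{eq:linear}.
\item[(ii)] The same holds for $\alpha=1$ if, for each $r>0$, there are tests of $u=0$ against $\|u\|>r$ with type I error $o(1)$ and type II error uniformly at most $e^{-c_rn}$, where $c_r>0$.
\item[(iii)] There is a sequence of models with $p=1$ that satisfies \textbf{(B0)}--\textbf{(B2)} and admits such tests, for which, at every $\alpha>1$, \textbf{(A3)} holds and \eqref{eq:linear} fails.
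\end{itemize}
\end{Theorem}

\begin{Remark}
Consider the regression $Y=T^T\theta+\zeta$ with independent Laplace, Cauchy or Gaussian noise $\zeta$. Take the uniform prior on a ball $\Theta$ of fixed radius, with $\theta^*$ at a fixed distance from the boundary. Suppose only that the variables $(T^Tv)^2$, for $\|v\|=1$ and $n\ge1$, are uniformly integrable. For a scalar shift $t$ of the noise, both remainders in \textbf{(B1)} are $o(t^2)$ at zero and at most $Ct^2$ everywhere, and the squared Hellinger distance is at least $c(t^2\wedge1)$. Averaging over $t=T^Tu$ gives \textbf{(B1)} and \textbf{(B2)}. Thus \eqref{eq:linear} holds for all $\alpha<1$ and $p=o(n)$. The range $p=o(n)$ cannot be enlarged in general: with Gaussian design and noise and a flat prior, $\hat\theta^B$ is the least squares estimator, whose risk is $p/(n-p-1)$.
\end{Remark}

\section{Discussion}
Under our assumptions, tempering affects the law of the posterior mean, at the scale $\eps$, exactly when it does so in the Gaussian experiment. For diffuse priors it has no effect as long as $p=o(n)$. For informative priors it can protect the mean against misspecification (Remark \ref{rem:temper}), an effect that does not appear in fixed dimension with a fixed prior. The MLE is not always the right benchmark: in the example of Theorem \ref{thm:sharp}(iii) it fails to satisfy \eqref{eq:linear}, while every posterior mean with $\alpha\le1$ does.

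The results have several limits. The approximation is in norm, so it does not give normal limits for single coordinates when $p\to\infty$. The formula \eqref{eq:risk} identifies the leading constant of the risk when $\E\|m(\Gamma)\|^2\asymp\eps^2$, and is only a bound otherwise. Unlike \cite{RAR23}, we require i.i.d.\ data. Data-dependent powers, and priors far from log-concave, are not covered.

\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Define the clipped log-likelihood ratio, its centered version, and a bound on the clipping error:
\[
t_u=(-\delta)\vee(\ell_u\wedge\delta),\qquad \bar t_u=t_u-Pt_u,\qquad j_u=(1+|\ell_u|+e^{\alpha\ell_u})\mathbf 1\{|\ell_u|>\delta\}.
\]
Note that $|t_u-g_u|\le(|\ell_u-g_u|\wedge2\delta)+|g_u|\mathbf 1\{|g_u|>\delta\}$. By \textbf{(A1)} and \textbf{(A2)}, we may therefore let $\delta=\delta_n\to0$ so slowly that, uniformly on $U$,
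\begin{equation}\label{eq:clip}
Pj_u+P(t_u-g_u)^2+P(\bar t_u-g_u)^2+\big|Pt_u+\tfrac12\|u\|^2\big|=o(\|u\|^2).
\end{equation}
The difference $\Delta_u=\alpha(\ell_u-t_u)$ satisfies
\begin{equation}\label{eq:jump}
|\Delta_u|\le\alpha j_u,\qquad |e^{\Delta_u}-1|\le j_u .
\end{equation}
Let $X_{n+1}$ be a further independent observation. For $N\le n+1$ and $0\le\beta\le\alpha$, define the following probability measures on $U$:
\[
\Pi_N\propto e^{\alpha\sum_{i\le N}\ell_u(X_i)+b(u)}\pi_0,\qquad
\tilde\Pi_N\propto e^{\alpha\sum_{i\le N}t_u(X_i)+b(u)}\pi_0,\qquad
\Gamma_\beta\propto e^{\beta\sqrt nG(u)-\alpha n\|u\|^2/2}\pi_0 .
\]
Then $\Pi_n$ and $\Gamma_\alpha$ are $\Pi$ and $\Gamma$ conditioned on $U$. For large $n$, the logarithms of all the normalizing constants are integrable by Jensen's inequality, because $b$, $P|\ell_u|$ and $Pe^{\alpha\ell_u}$ are bounded on $U$. Let $F(\beta)$ be the expected logarithm of the normalizing constant of $\Gamma_\beta$, and put
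\[
S(\nu)=\nu\big[\|u-m(\nu)\|_M^2\big],\qquad w(\beta)=\E S(\Gamma_\beta).
\]

The mean of $\Pi_n$ could be approximated by averaging several draws, but Lindeberg's method would then require exponential moments beyond those in \textbf{(A2)}. We instead take one draw from $\Pi_n$ and all other draws from $\tilde\Pi_n$, and show separately that the two measures have nearly the same mean.

\medskip\noindent\textbf{Step 1: joint law of finitely many draws.}
Fix $k\ge1$. Let $z=(u_0,\dots,u_k)$ be drawn from $\Pi_n\otimes\tilde\Pi_n^{\otimes k}$, and let $y=(v_0,\dots,v_k)$ be drawn from $\rho=\Gamma_\alpha^{\otimes(k+1)}$. We claim that their unconditional laws satisfy
\begin{equation}\label{eq:draws}
W^2(\law(z),\law(y))=o(\eps^2).
\end{equation}
For bounded continuous $\varphi$ on $\HH^{k+1}$, let $Q\varphi(z)=\inf_{z'}\{\varphi(z')+\|z-z'\|^2\}$. Take $\gamma=\gamma_n\to0$ from Lemma \ref{lem:swap} with $\tau=0$ and $N=n$. By \textbf{(A0)}, we can enlarge it so that $\sum_a|b(u_a)|\le\gamma n(\|z\|^2+\eps^2)$.

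The average of $e^{\alpha nQ\varphi/4}$ under $\Pi_n\otimes\tilde\Pi_n^{\otimes k}$ is a ratio of two integrals. Apply the upper bound of Lemma \ref{lem:swap} to the numerator and the lower bound to the denominator. Together with Jensen's inequality, this gives
\begin{align*}
\frac{\alpha n}4\E Q\varphi(z)
&\le\E\log(\Pi_n\otimes\tilde\Pi_n^{\otimes k})\big[e^{\alpha nQ\varphi/4}\big]\\
&\le\E\log\rho\big[e^{\alpha nQ\varphi/4+2\gamma n\|\cdot\|^2}\big]-\E\log\rho\big[e^{-2\gamma n\|\cdot\|^2}\big]+2\gamma n\eps^2\\
&\le\frac{\alpha n}4\E\varphi(y)+6\gamma n\,\E\|y\|^2+2\gamma n\eps^2 .
\end{align*}
The last line uses \eqref{eq:dual} for the first term and Jensen's inequality for the second. By Lemma \ref{lem:gauss}(iii), $\E\|y\|^2\le C(k+1)\eps^2$. Since $\gamma$ does not depend on $\varphi$, the Kantorovich duality $W^2=\sup_\varphi\{\E Q\varphi(z)-\E\varphi(y)\}$ proves \eqref{eq:draws}.

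Taking $k=1$, we obtain
\begin{equation}\label{eq:moment}
\E\,\Pi_n[\|u\|^2]+\E\,\tilde\Pi_n[\|u\|^2]\le C\eps^2 .
\end{equation}
We also obtain $\E\|u_0-u_1\|_M^2=\E\|v_0-v_1\|_M^2+o(\eps^2)$. By conditional independence of the draws, this reads
\begin{equation}\label{eq:three}
\E S(\Pi_n)+\E S(\tilde\Pi_n)+\E\|m(\Pi_n)-m(\tilde\Pi_n)\|_M^2=2w(\alpha)+o(\eps^2).
\end{equation}

\medskip\noindent\textbf{Step 2: a lower bound on the posterior spread.}
We show that
\begin{equation}\label{eq:spread}
\E S(\Pi_n)\ge w(\alpha)-o(\eps^2),\qquad \E S(\tilde\Pi_n)\ge w(\alpha)-o(\eps^2).
\end{equation}
We prove the first bound. The second follows by the same argument with $t$ in place of $\ell$. For fixed $\tau\in[0,\alpha]$, let
\[
\Phi(\tau)=\E\log\int_U\exp\Big(\sum_{i\le n+1}(\alpha\ell_u-\tau\bar t_u)(X_i)+b(u)\Big)\pi_0(du).
\]
Use Lemma \ref{lem:swap} with $k=0$ and $N=n+1$, and enlarge $\gamma$ as before. Up to an error $\gamma n\eps^2$, the difference $\Phi(\tau)-F(\alpha-\tau)$ lies between the two numbers $\E\log\Gamma_{\alpha-\tau}[e^{\pm2\gamma n\|u\|^2}]$. Both are $o(n\eps^2)$, by \eqref{eq:dual} with $\varphi=0$, Jensen's inequality and Lemma \ref{lem:gauss}(iii). For $\tau>0$, Jensen's inequality and exchangeability now give
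\begin{align}
(n+1)\,\E\,\Pi_{n+1}[\bar t_u(X_{n+1})]
&\ge\frac{\Phi(0)-\Phi(\tau)}\tau=\frac n\tau\int_{\alpha-\tau}^\alpha\beta w(\beta)\,d\beta+o(n\eps^2)\notag\\
&\ge\alpha n\,w(\alpha)-C\sqrt\tau\,n\eps^2-o(n\eps^2),\label{eq:slope}
\end{align}
where we used Lemma \ref{lem:gauss}(iii) again.

Next we evaluate the left side. Put $\nu=\Pi_n$, evaluate $t,\bar t,j,\Delta$ at $X_{n+1}$, and let $\nu'=\nu_{\alpha t}$. Then $\Pi_{n+1}=\nu'_\Delta$. For any $q\ge0$ with $0<\nu'[q]<\infty$, the triangle inequality gives $\nu'\big[\,|q/\nu'[q]-1|\,\big]\le2\nu'[\,|q-1|\,]$. By \eqref{eq:jump}, the total variation distance between $\Pi_{n+1}$ and $\nu'$ is thus at most $C\nu[j]$. Since $|\bar t|\le2\delta$, Lemma \ref{lem:taylor}(ii) yields
\[
\Pi_{n+1}[\bar t\,]=\nu[\bar t\,]+\alpha\Cov_\nu(\bar t,t)+O(\delta)\,\nu[\bar t^{\,2}+t^2+j].
\]
Integrate over $X_{n+1}$, which is independent of $\nu$. The first term vanishes. By \eqref{eq:clip},
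\begin{equation}\label{eq:cov}
P\,\Cov_\nu(\bar t,t)=\frac12\iint P\big[(\bar t_u-\bar t_{u'})(t_u-t_{u'})\big]\,\nu(du)\,\nu(du')=S(\nu)+o(1)\,\nu[\|u\|^2],
\end{equation}
and the last term contributes $o(1)\nu[\|u\|^2]$. Hence, by \eqref{eq:moment},
\[
\E\,\Pi_{n+1}[\bar t_u(X_{n+1})]=\alpha\E S(\Pi_n)+o(\eps^2).
\]
Insert this in \eqref{eq:slope}, divide by $n\eps^2$, and let $n\to\infty$ and then $\tau\to0$. This proves \eqref{eq:spread}.

Combining \eqref{eq:three} and \eqref{eq:spread} with $M\succeq K^{-1}I$, we get
\begin{equation}\label{eq:means}
\E\|m(\Pi_n)-m(\tilde\Pi_n)\|^2=o(\eps^2),\qquad \E S(\tilde\Pi_n)=w(\alpha)+o(\eps^2).
\end{equation}

\medskip\noindent\textbf{Final bound.}
The averages $k^{-1}\sum_{a=1}^ku_a$ and $k^{-1}\sum_{a=1}^kv_a$ are within $C\eps/\sqrt k$ in $L^2$ of $m(\tilde\Pi_n)$ and $m(\Gamma_\alpha)$ respectively, with $C$ independent of $k$. The map $z\mapsto(k^{-1}\sum_{a=1}^ku_a,u_0)$ is $1$-Lipschitz. So \eqref{eq:draws} and \eqref{eq:means}, with $n\to\infty$ and then $k\to\infty$, give
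\begin{equation}\label{eq:local}
W\big(\law(m(\Pi_n),u_0),\,\law(m(\Gamma_\alpha),v_0)\big)=o(\eps).
\end{equation}
It remains to undo the conditioning on $U$. Lemma \ref{lem:gauss}(ii) gives $\E W^2(\Gamma_\alpha,\Gamma)=o(\eps^2)$. Given a draw from $\Pi$, keep it if it lies in $U$ and otherwise redraw from $\Pi_n$. Once $U$ lies in the unit ball, this coupling shows that
\begin{equation}\label{eq:uncond}
W^2(\Pi,\Pi_n)\le2\int_{U^c}(1+\|u\|^2)\,d\Pi .
\end{equation}
The distance between the means of two measures is at most their $W$ distance. Gluing these two couplings to the one in \eqref{eq:local} therefore proves both approximations in the theorem. Comparing second moments gives \eqref{eq:risk}.\qed

\subsection{Proof of Theorem \ref{thm:linear}}
Let $\bar g=n^{-1}\sum_ig(X_i)$, so that $\E\|\bar g\|^2=\tr M/n$. By \eqref{eq:means}, \eqref{eq:local} and Lemma \ref{lem:gauss}(ii),
\[
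\E\|m(\tilde\Pi_n)\|^2=\frac{\tr M}n+o(p/n),\qquad \E S(\tilde\Pi_n)=\frac{\tr M}{\alpha n}+o(p/n).
\]
By exchangeability, $\E\langle m(\tilde\Pi_n),\bar g\rangle=\E\,\tilde\Pi_n[g_u(X_n)]$. Apply Lemma \ref{lem:taylor}(ii) with $\nu=\tilde\Pi_{n-1}$, $Y=\alpha t_u(X_n)$ and $y=g_u(X_n)$, and integrate over $X_n$ as in \eqref{eq:cov}. This gives
\[
\E\langle m(\tilde\Pi_n),\bar g\rangle=\alpha\E S(\tilde\Pi_{n-1})+o(1)\,\E\,\tilde\Pi_{n-1}[\|u\|^2].
\]
The density $d\tilde\Pi_n/d\tilde\Pi_{n-1}$ lies between $e^{-2\alpha\delta}$ and $e^{2\alpha\delta}$, and $S(\nu)=\min_x\nu[\|u-x\|_M^2]$. So we may replace $n-1$ by $n$ on the right, which then equals $\tr M/n+o(p/n)$. Expanding the square shows that $\E\|m(\tilde\Pi_n)-\bar g\|^2=o(p/n)$. The result follows from \eqref{eq:means}, \eqref{eq:uncond} and \textbf{(A3)}.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
\noindent\textbf{The local conditions for $\alpha\le1$.}
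We verify \textbf{(A1)} and \textbf{(A2)} on any shrinking sequence of balls. Let $a_u=e^{\ell_u/2}-1\ge-1$. By \textbf{(B1)}, $P(a_u-g_u/2)^2=o(\|u\|^2)$.

On the event $\{g_v<-4\}$ we have $a_v-g_v/2\ge|g_v|/4$. Taking $v=\pm4u/\delta$ shows that $P[g_u^2;|g_u|>\delta]=o(\|u\|^2)$ for every $\delta>0$. Since
\[
a_u^2\mathbf 1\{|a_u|>\delta\}\le4(a_u-g_u/2)^2+g_u^2\mathbf 1\{|g_u|>\delta\},
\]
the same holds with $a_u$ in place of $g_u$. On $\{|\ell_u|>\delta\}$ we have $|a_u|\ge c_\delta$ and, because $\alpha\le1$, also $|a_u|+e^{\alpha\ell_u}\le C_\delta a_u^2$. Hence
\begin{equation}\label{eq:atail}
P\big[a_u^2+|a_u|+e^{\alpha\ell_u};\,|\ell_u|>\delta\big]=o(\|u\|^2).
\end{equation}
Moreover,
\[
(\ell_u-2a_u)^2\wedge1\le C(a_u^4\wedge1)\le C\delta^2a_u^2+Ca_u^2\mathbf 1\{|a_u|>\delta\}.
\]
As $\delta$ is arbitrary, \textbf{(A1)} follows.

It remains to control $|\ell_u|$ in \textbf{(A2)}. Let $\kappa_u=2a_u-\ell_u\ge0$. Since $2Pa_u=-h^2(u)$, the two expansions in \textbf{(B1)} give $P\kappa_u=\frac14\|u\|^2+o(\|u\|^2)$. For small $\delta'<\delta$ we have $\kappa_u\ge(1-C\delta')a_u^2$ on $\{|\ell_u|\le\delta'\}$. Using \eqref{eq:atail} at $\delta'$ and letting $\delta'\to0$, we get $P[\kappa_u;|\ell_u|\le\delta]\ge\frac14\|u\|^2-o(\|u\|^2)$. Therefore $P[\kappa_u;|\ell_u|>\delta]=o(\|u\|^2)$. As $|\ell_u|\le2|a_u|+\kappa_u$, this proves \textbf{(A2)}.

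\medskip\noindent\textbf{Consistency for $\alpha\le1$.}
We follow the standard arguments of \cite{Sch65,WH01}. Let $L(u)=\sum_i\ell_u(X_i)$. By \textbf{(B0)}, there are shrinking balls $B_n$ with $\log\pi(B_n)=o(n)$. By \textbf{(A2)}, $\sup_{B_n}P|\ell_u|\to0$. Jensen's inequality on $B_n$ and Markov's inequality then give $\int e^{\alpha L}d\pi\ge e^{-o_P(n)}$.

Fix $r>0$. If $\alpha<1$, then $Pe^{\alpha\ell_u}\le1-\min(\alpha,1-\alpha)h^2(u)$. So \textbf{(B0)} and \textbf{(B2)} give, for large $n$,
\[
\E\int_{\|u\|>r}(1+\|u\|^2)e^{\alpha L}\,d\pi\le e^{-cn}.
\]
If $\alpha=1$, the same bound holds after multiplying the integral by $1-\psi_n$, where $\psi_n$ is the test, and $\psi_n=o_P(1)$. In both cases $n\int_{\|u\|>r}(1+\|u\|^2)\,d\Pi=o_P(1)$. This remains true for radii $r_n\to0$ that decrease slowly enough, and we may also require $nr_n^2/p\to\infty$. Then \textbf{(A3)} holds for the balls of radius $r_n$. This proves (i) and (ii).

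\medskip\noindent\textbf{Failure for $\alpha>1$.}
Let $\Theta=[-1,1]$, with the uniform prior and $\theta^*=0$. Divide $\Theta$ into $J=2\lceil e^{n^2}\rceil$ intervals of equal length, called cells. An observation is an independent pair $(Y,Z)$ with $Y\sim N(\theta,1)$. With probability $q(\theta)=\max(\theta,0)^4/2$, the variable $Z$ is the cell containing $\theta$. Otherwise it is a uniformly chosen cell.

The squared Hellinger distance and the KL divergence from the law of $Z$ at $0$ to its law at $\theta$ are $O(\theta^4)$, uniformly in $J$. So \textbf{(B0)}--\textbf{(B2)} hold with $g=Y$, and $\bar Y$ provides the tests. The likelihood is proportional to
\[
e^{-n(\theta-\bar Y)^2/2}\prod_{i=1}^n\big(1-q(\theta)+q(\theta)J\,\mathbf 1\{\theta\in Z_i\}\big).
\]
Fix $r\in(0,1)$. With probability tending to one, the $Z_i$ are distinct, one of them lies in $[r/4,r/2]$, and $|\bar Y|\le r/100$. On this event, the prior integral of the $\alpha$th power of the last display is
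\begin{itemize}
\item at least $c_rJ^{\alpha-1}e^{-\alpha nr^2/4}$ over that cell,
\item at most $(n+1)J^{\alpha-1}e^{-\alpha nr^2/3}$ over $\{|\theta|>r\}$, and
\item at most $1$ over $\{\theta\le0\}$.
\end{itemize}
The first two bounds give \textbf{(A3)} on slowly shrinking balls. The first and third give $\Pi(\theta\le0)=o_P(1/n)$. Hence $\sqrt n\,\hat\theta^B\ge-o_P(1)$, whereas $\sqrt n\,\bar Y$ is standard normal, and \eqref{eq:linear} fails. The same comparison shows that any MLE is positive with probability tending to one.\qed

\subsection{Proofs of the corollaries}
\noindent\textbf{Corollary \ref{cor:cover}.}
By Lemma \ref{lem:gauss}(ii) and the Gaussian Poincar\'e inequality, $\|m(\Gamma)\|$ and $\Gamma[\|u-m(\Gamma)\|^2]^{1/2}$ have variance at most $K/n$. By \eqref{eq:T2}, $1$-Lipschitz functions have variance at most $1/(\alpha n)$ under $\Gamma$. Hence
\[
\|m(\Gamma)\|=R_n+O_P(n^{-1/2}),\qquad \|v-m(\Gamma)\|=D_n+O_P(n^{-1/2}).
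\]
Theorem \ref{thm:main} transfers both statements to $\Pi$, with error $o_P(\eps)$. By Markov's inequality, every fixed posterior quantile of $\|u-m(\Pi)\|$ is then $D_n+o_P(\eps)$. The coverage claims follow because $R_n^2+D_n^2\sim\eps^2$.\qed

\medskip\noindent\textbf{Corollary \ref{cor:density}.}
We allow $f^*$ to depend on $n$, which gives uniformity. Take $\HH=\{u\in L^2:\int u=0\}$, $g_u=u/f^*$, $\pi_0=\pi$ and $U=\{u\in\mathcal D-f^*:\|u\|_\infty\le r_n\}$. Then $M=I$ and $\ell_u=\log(1+g_u)$. So \textbf{(A0)}--\textbf{(A2)} hold for every $r_n\to0$.

Fix $r>0$. By compactness, $\|u\|_\infty>r$ implies $\|u\|\ge c_r$, and sup-norm balls of any fixed radius centered in $\mathcal D$ have prior mass bounded below. Also $-P\ell_u\asymp\|u\|^2$ on $\mathcal D-f^*$. For each $\eta>0$, a finite sup-norm cover and Hoeffding's inequality show that $\sup_u|n^{-1}\sum_i\ell_u(X_i)-P\ell_u|\le\eta$ outside an event of exponentially small probability. Taking $\eta$ small gives $\E\,\Pi(\|u\|_\infty>r)\le Ce^{-cn}$.

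For $\Gamma$, apply \eqref{eq:gronwall} on the whole bounded convex set $\mathcal D-f^*$:
\[
\E\,\Gamma[\|u\|^2]\le C\,\frac{\pi[\|u\|^2e^{-\alpha n\|u\|^2/2}]}{\pi[e^{-\alpha n\|u\|^2/2}]}\to0 .
\]
Thus $\E\,\Gamma(\|u\|_\infty>r)\to0$. For $r_n\to0$ slowly enough, \textbf{(A3)} holds in expectation.\qed

\section{Technical Lemmas}
We keep the notation of Section \ref{sec:proof} and put $s(\beta)=\E\,\Gamma_\beta[\|u\|^2]$.

\begin{Lemma}\label{lem:gauss}
(i) Let $\rho$ be $\Gamma$ or a finite power of $\Gamma_\beta$. Almost surely, for every probability measure $\nu$,
\begin{equation}\label{eq:T2}
W^2(\nu,\rho)\le\frac2{\alpha n}\KL(\nu|\rho).
\end{equation}
If $\rho$ is a power of $\Gamma_\beta$, $\varphi$ is bounded and continuous, and $0\le\gamma\le\alpha/8$, then
\begin{equation}\label{eq:dual}
\log\rho\big[e^{\alpha nQ\varphi/4+\gamma n\|\cdot\|^2}\big]\le\frac{\alpha n}4\rho[\varphi]+2\gamma n\,\rho[\|\cdot\|^2].
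\end{equation}
(ii) Replacing $\xi$ by $\xi+x$, with $x\in\ell^2$, moves each of $\Gamma$ and $\Gamma_\alpha$ by at most $\sqrt{K/n}\,\|x\|$ in $W$. Under \textbf{(A3)}, $\E W^2(\Gamma_\alpha,\Gamma)=o(1/n)$.

\noindent(iii) For any bounded convex $U$ with $\pi_0(U)>0$ and all $\beta,\beta'\in[0,\alpha]$,
\begin{equation}\label{eq:gronwall}
F'(\beta)=\beta n\,w(\beta),\qquad s(\beta)\le2e^{4K\alpha}s(\beta').
\end{equation}
Under \textbf{(A3)}, $s(\beta)\le C\eps^2$ and $|w(\beta)-w(\alpha)|\le C\sqrt{\alpha-\beta}\,\eps^2$.
\end{Lemma}
\begin{proof}
(i) In finite dimension, \eqref{eq:T2} is Talagrand's inequality for a log-concave measure multiplied by $e^{-\alpha n\|u\|^2/2}$ \cite{BL00}. Finite-dimensional orthogonal projections of such a measure on a Hilbert space have the same form, because linear images of log-concave measures are log-concave \cite{B74}. Projection decreases $\KL$, and $W$ is weakly lower semicontinuous, so the inequality holds in Hilbert space. This covers the case where $G$ is replaced by a partial sum of its series.

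On a bounded convex set, the exponentials of the partial sums converge in $L^1(\pi_0)$, almost surely along a subsequence. Also $\Gamma$ is the total variation limit of its restrictions to balls. Inequality \eqref{eq:T2} passes to such limits, since it is equivalent to $\log\rho[e^{\alpha nQ\varphi/2}]\le\alpha n\rho[\varphi]/2$ for all bounded continuous $\varphi$ \cite{BG99}.

For \eqref{eq:dual}, note that $\nu[Q\varphi]\le\rho[\varphi]+W^2(\nu,\rho)$ and $\nu[\|\cdot\|^2]\le2\rho[\|\cdot\|^2]+2W^2(\nu,\rho)$. Insert these bounds and \eqref{eq:T2} in the variational formula $\log\rho[e^\Psi]=\sup_\nu\{\nu[\Psi]-\KL(\nu|\rho)\}$. The resulting coefficient of $W^2$ is $n(\alpha/4+2\gamma-\alpha/2)\le0$.

(ii) Identify $\ell^2$ with $\HH$. Let $\rho$ be either measure and $\rho'$ its shifted version, which is the tilt of $\rho$ by $\alpha\sqrt n\langle M^{1/2}x,u\rangle$. Using \eqref{eq:T2} in both directions,
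\[
\alpha nW^2(\rho,\rho')\le\KL(\rho|\rho')+\KL(\rho'|\rho)=\alpha\sqrt n\,\langle M^{1/2}x,m(\rho')-m(\rho)\rangle\le\alpha\sqrt{nK}\,\|x\|\,W(\rho,\rho').
\]
This proves the first claim. It follows that $\sqrt n\,W(\Gamma_\alpha,\Gamma)$ is a $2\sqrt K$-Lipschitz function of $\xi$ along $\ell^2$. By \eqref{eq:T2}, its square is at most $-(2/\alpha)\log\Gamma(U)=o_P(1)$. Gaussian concentration about the median \cite[Chapter 4]{Bog98} makes the square uniformly integrable, so its expectation tends to zero.

(iii) The formula for $F'$ is Gaussian integration by parts. For $\beta<\beta'$, let $G'$ be an independent copy of $G$. Construct $\Gamma_\beta$ from $\beta G$ and $\Gamma_{\beta'}$ from $\beta G+(\beta'^2-\beta^2)^{1/2}G'$. Since $\E\,\Gamma_\beta[G']=0$, we have $\E\KL(\Gamma_\beta|\Gamma_{\beta'})=F(\beta')-F(\beta)$. By \eqref{eq:T2} and $w\le Ks$,
\begin{equation}\label{eq:path}
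\big|\sqrt{s(\beta)}-\sqrt{s(\beta')}\big|^2\le\E W^2(\Gamma_\beta,\Gamma_{\beta'})\le2K\int_\beta^{\beta'}s .
\end{equation}
Thus $s(\beta)\le2s(\beta')+4K|\int_\beta^{\beta'}s|$ for either order of $\beta$ and $\beta'$, and Gronwall's inequality gives \eqref{eq:gronwall}.

Under \textbf{(A3)}, part (ii) gives $s(\alpha)\le C\eps^2$, so $s(\beta)\le C\eps^2$ for all $\beta$. Finally, $S^{1/2}$ is $\sqrt K$-Lipschitz for $W$. So \eqref{eq:path} gives $|\sqrt{w(\beta)}-\sqrt{w(\alpha)}|^2\le C(\alpha-\beta)\eps^2$, and the last claim follows.
\end{proof}

\begin{Lemma}\label{lem:taylor}
Let $\nu$ be a probability measure and let $Y,y\in L^2(\nu)$.

\noindent(i) $\big|\log\nu[e^Y]-\nu[Y]-\frac12\Var_\nu(Y)\big|\le2\nu[|Y|^3e^{2|Y|}]$.

\noindent(ii) If $|Y|\le\eta\le1$, then $\big|\nu_Y[y]-\nu[y]-\Cov_\nu(y,Y)\big|\le C\eta\,\nu[y^2+Y^2]$.
\end{Lemma}
\begin{proof}
For $0\le x\le1$, the third derivative of $\log\nu[e^{xY}]$ is the third central moment of $Y$ under $\nu_{xY}$. Since $1/\nu[e^{xY}]\le\nu[e^{|Y|}]$, its absolute value is at most $8\nu[|Y|^3e^{|Y|}]\,\nu[e^{|Y|}]$. By Chebyshev's association inequality, this is at most $8\nu[|Y|^3e^{2|Y|}]$. Taylor's theorem gives (i).

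For (ii), the second derivative of $\nu_{xY}[y]$ is $\nu_{xY}\big[(y-\nu_{xY}[y])(Y-\nu_{xY}[Y])^2\big]$. Its absolute value is at most $\eta\,\nu_{xY}[y^2+Y^2]$, and $\nu_{xY}\le e^2\nu$. Taylor's theorem applies again.
\end{proof}

\begin{Lemma}\label{lem:swap}
Assume \textbf{(A1)} and \textbf{(A2)}. Fix $k\ge0$ and $\tau\in[0,\alpha]$, and let $N\in\{n,n+1\}$. For $z=(u_0,\dots,u_k)\in U^{k+1}$, put
\begin{align*}
Y_i(z)&=\Big(\alpha\ell_{u_0}-\tau\bar t_{u_0}+\alpha\sum_{a=1}^kt_{u_a}\Big)(X_i),\\
H(z)&=\sqrt n\Big((\alpha-\tau)G(u_0)+\alpha\sum_{a=1}^kG(u_a)\Big)-\frac{\alpha n}2\|z\|^2 .
\end{align*}
There is a sequence $\gamma=\gamma_n\to0$ such that, for large $n$ and every deterministic finite nonzero measure $\lambda$ on $U^{k+1}$,
\[
\E\log\lambda\big[e^{H-\gamma n\|z\|^2}\big]\le\E\log\lambda\big[e^{\sum_{i\le N}Y_i}\big]\le\E\log\lambda\big[e^{H+\gamma n\|z\|^2}\big].
\]
The same holds with $t_{u_0}$ in place of $\ell_{u_0}$.
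\end{Lemma}
\begin{proof}
Let $Az=(\alpha-\tau)u_0+\alpha\sum_{a\ge1}u_a$. Write $H=\sum_{i\le N}H_i$, where the $H_i$ are i.i.d.\ Gaussian processes, independent of the data, with mean $-\alpha n\|z\|^2/(2N)$ and covariance $(n/N)\langle Az,MAz'\rangle$. For a probability measure $\nu$ on $U^{k+1}$, define
\[
\Lambda(\nu)=-\frac\alpha2\nu[\|z\|^2]+\frac14\iint\|Az-Az'\|_M^2\,\nu(dz)\,\nu(dz').
\]
We claim that, uniformly over all $\nu$ and all $|\eta|\le1$,
\begin{align}
\E\log\nu[e^{Y_1}]&=\Lambda(\nu)+o(1)\,\nu[\|z\|^2],\label{eq:one}\\
\E\log\nu[e^{H_1+\eta\|z\|^2}]&=\Lambda(\nu)+(\eta+o(1))\,\nu[\|z\|^2].\label{eq:two}
\end{align}

Let $Y'=Y_1-\Delta_{u_0}(X_1)$, so that $|Y'|\le C\delta$. The difference $\log\nu[e^{Y_1}]-\log\nu[e^{Y'}]$ equals $\log\nu_{Y'}[e^\Delta]$, which lies between $\nu_{Y'}[\Delta]$ and $\nu_{Y'}[e^\Delta-1]$. By \eqref{eq:jump}, its absolute value is at most $C\nu[j_{u_0}(X_1)]$, which has expectation $o(1)\nu[\|z\|^2]$. It therefore suffices to prove \eqref{eq:one} for $Y'$, and this also covers the variant with $t_{u_0}$. By \eqref{eq:clip},
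\[
\E Y'(z)=-\frac\alpha2\|z\|^2+o(\|z\|^2),\qquad
\E\big(Y'(z)-g_{Az}(X_1)\big)^2=o(\|z\|^2),\qquad
\E|Y'(z)|^3e^{2|Y'(z)|}\le C\delta\|z\|^2 .
\]
Since $\Var_\nu(Y')=\frac12\iint(Y'(z)-Y'(z'))^2\,d\nu\,d\nu$, Lemma \ref{lem:taylor}(i) gives \eqref{eq:one}.

The same lemma gives \eqref{eq:two}. Indeed, $Y=H_1(z)+\eta\|z\|^2$ is Gaussian with mean and variance $O(\|z\|^2)$, so $\E|Y|^3e^{2|Y|}\le C\|z\|^3$. Its mean contributes at most $C\nu[\|z\|^4]$ to $\E\Var_\nu(Y)$. Both errors are negligible because $\sup_{U^{k+1}}\|z\|\to0$, and $n/N\to1$.

By \eqref{eq:one} and \eqref{eq:two}, there is $\eta_n\to0$ such that, for every $\nu$,
\[
\E\log\nu\big[e^{H_1-\eta_n\|z\|^2}\big]\le\E\log\nu[e^{Y_1}]\le\E\log\nu\big[e^{H_1+\eta_n\|z\|^2}\big].
\]
Fix a sign and replace $Y_i$ by $H_i\pm\eta_n\|z\|^2$, one index at a time. At index $i$, apply the last display conditionally, with
\[
\nu\propto\exp\Big(\sum_{i'<i}\big(H_{i'}\pm\eta_n\|z\|^2\big)+\sum_{i'>i}Y_{i'}\Big)\lambda ,
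\]
which is independent of $(Y_i,H_i)$. Since $N\le2n$, the lemma follows with $\gamma=2\eta_n$.
\end{proof}

\end{document}
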